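# How Many Steps Does Diffusion-Path MCMC Need to Mix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis-adjusted diffusion path (MAD-Path) sampler of Chen, Liu and Yang proposes a move by noising the current state and then denoising it in $N$ steps. They bound the spectral gap of its continuous-time idealization and ask for the mixing time of the implemented chain. For the standard DDPM discretization in dimension $d$, we determine up to logarithmic factors how $N$ must grow with $d$ and with the warmness $M$ of the start. On a Gaussian target with the exact score and horizon at least one, every time grid gives zero spectral gap, and some $M$-warm start needs a number of iterations exponential in $(d+\log M)/N$. Conversely, suppose that the target has a semiconvex log-density and an exponential moment, and that the score is exact or sufficiently accurate in the uniform norm. If the ideal kernel has gap $\gamma$, a geometric grid with $\widetilde O(d+\log(M/\gamma\varepsilon))$ steps reaches accuracy $\varepsilon$ in $O(\gamma^{-1}\log(M/\varepsilon))$ iterations. A variant with a defensive proposal is uniformly ergodic, at a universal rate, with $\widetilde O(d)$ steps. These bounds hold even though rejections need not be rare: on the same grids, the rejection probability from an $e^{O(d)}$-warm start can stay bounded away from zero until $N$ is of order $d^2$.

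## 1 Introduction

Diffusion paths give Markov chain Monte Carlo a way to move between distant modes. MAD-Path (Chen, Liu and Yang, 2026) runs an Ornstein–Uhlenbeck (OU) process from the current state for time $T$, returns along a discretized reverse diffusion, and accepts or rejects the whole excursion. Hill (2026) proposed a closely related method independently. Both descend from the tempered transitions of Neal (1996), and both preserve the target $p$ whatever score is used.

Chen, Liu and Yang prove two kinds of guarantee. The first concerns the ideal kernel $P$, which uses the exact score in continuous time. Put $\eta=e^T-1$. If $p$ is a finite mixture of components with Poincaré constant $C_{\mathrm P}$ and Wasserstein diameter $W_2$, then

$$
\operatorname{Gap}(P)\ \ge\ \exp\Big(-\frac{W_2^2}{4\eta}\Big)\frac{\eta}{\eta+C_{\mathrm P}}, \tag{1}
$$

whatever the weights. The second concerns the acceptance rate of the implemented chain at stationarity, and leads to the rule $N\asymp d$ for product targets. They leave open the mixing time of the implemented chain, and suggest comparing its spectral gap with (1).

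The obstacle is that mixing depends on states that the stationary chain almost never visits. An initial law is *$M$-warm* if its density is at most $Mp$, and readily available initial laws have $M$ exponential in $d$. For the Metropolis-adjusted Langevin algorithm, such cold starts change the dimension dependence from $d^{1/2}$ to $d$ (Chewi et al., 2021; Lee, Shen and Tian, 2021).

At first sight MAD-Path pays a similar price. From a cold start, its log acceptance ratio can fluctuate on the scale $d/\sqrt N$, up to logarithms. At stationarity, a log ratio of variance $V$ has mean about $-V/2$, so one would expect to need $d^2$ steps. We show that no such bias arises conditionally on the starting point. The large part of the log ratio is a centered quadratic form in noise that the coarse path does not see, and it has the favorable sign with constant probability.

Our results are organized as follows.

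- Section 2 specifies the discretization and writes the accepted moves in terms of path weights.
- Section 3 gives lower bounds that hold for every time grid. The implemented chain can have zero spectral gap, so (1) does not transfer as a gap. Rapid mixing requires $N$ to be of order $d+\log M$, and the squared score error to be at most of order $1/\log M$, up to logarithms.
- Section 4 contains the main result. For semiconvex log-densities with an exponential moment, nearly that many steps on a geometric grid recover the mixing-time bound given by the ideal gap, at every horizon. A defensive proposal removes the dependence on $M$.
- Section 5 constructs Gaussian mixtures on which these grids need $d^2$ steps to make rejection unlikely. No argument that relies on a small rejection probability can therefore give the bounds of Section 4. Related work is discussed there, and Section 6 lists what remains open.

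The letters $c,C$ denote positive universal constants unless stated otherwise. The notation $\widetilde O$ hides powers of $1+T$, of logarithms of the regularity parameters, and of the logarithm of its argument.

## 2 The discretized transition kernel

### 2.1 Forward and backward passes

Let $s_t$ be the score at time $t$ of the process $dX_t=-\frac12X_t\,dt+dB_t$ with $X_0\sim p$, and let $\widehat s_t$ approximate it. Fix a grid $0=t_0<\dots<t_N=T$ and put $\beta_k=1-e^{-(t_{k+1}-t_k)}$. We use the DDPM discretization (Ho, Jain and Abbeel, 2020),

$$
X_{k+1}=\sqrt{1-\beta_k}\,X_k+\sqrt{\beta_k}\,\xi_k,\qquad
Y_k=\frac{Y_{k+1}+\beta_k\widehat s_{t_{k+1}}(Y_{k+1})}{\sqrt{1-\beta_k}}+\sqrt{\beta_k}\,\zeta_k,
$$

with $Y_N=X_N$ and independent standard Gaussian $\xi_k,\zeta_k$. This agrees to first order with the Euler–Maruyama scheme displayed by Chen, Liu and Yang, whose Section 3 allows any integrator with known transition densities. Let $\widehat P$ denote the resulting MAD-Path kernel.

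We work with $x_k=e^{t_k/2}X_k$ and $y_k=e^{t_k/2}Y_k$. Write $\eta_k=e^{t_k}-1$, $\Delta_k=\eta_{k+1}-\eta_k$ and $p^\eta=p*\mathcal N(0,\eta I)$. The two passes become

$$
\begin{aligned}
x_{k+1}&\sim\mathcal N(x_k,\ \Delta_kI),\\
y_k&\sim\mathcal N\Big(y_{k+1}+\Delta_k(\nabla\log p^{\eta_{k+1}}+\delta_k)(y_{k+1}),\ \Delta_k\frac{1+\eta_k}{1+\eta_{k+1}}I\Big),
\end{aligned} \tag{2}
$$

where $\delta_k$ is the rescaled score error. We measure it by

$$
\mathcal E=\sum_k\Delta_k\|\delta_k\|_\infty^2=\sum_k\beta_k\|\widehat s_{t_{k+1}}-s_{t_{k+1}}\|_\infty^2 .
$$

Finally, $t_{\rm mix}(M,\varepsilon)$ is the least number of iterations of $\widehat P$ that brings every $M$-warm law within total variation distance $\varepsilon$ of $p$.

### 2.2 Path weights

Let $\mathbb P_z$ be the law of the forward path $\omega=(x_0,\dots,x_N)$, started from $p$ and conditioned on $x_N=z$. Let $\mathbb Q_z$ be the law of the backward pass from $z$, and set

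$$
w=\frac{d\mathbb P_z}{d\mathbb Q_z},\qquad W=\log w .
$$

MAD-Path accepts the backward path $\omega'$ with probability $1\wedge w(\omega')/w(\omega)$. At stationarity, the accepted moves therefore have the symmetric measure

$$
p^{\eta_N}(dz)\,\mathbb P_z(d\omega)\,\mathbb P_z(d\omega')\,\min\{1/w(\omega),\,1/w(\omega')\}. \tag{3}
$$

Deleting the last factor gives the moves of the ideal kernel. Since $\min\{a,b\}$ is a positive semidefinite kernel on $[0,\infty)$, the reversible operator $\widehat P$ is positive semidefinite.

## 3 Lower bounds on the mixing time

A reversible chain rarely leaves a set that it rarely proposes. This is the mechanism behind the criterion of Mengersen and Tweedie (1996) for independence samplers. Let $\widehat p$ be the law of the proposal $y_0$ when $x_0\sim p$.

**Lemma 1 (Under-proposed sets are traps).** *Let $0<p(A)\le\frac12$, and let $a$ be the acceptance probability averaged over $x_0\sim p(\cdot\mid A)$. Then*

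$$
a\le\frac{\widehat p(A)}{p(A)},\qquad \operatorname{Gap}(\widehat P)\le 2a,\qquad t_{\rm mix}\big(1/p(A),\tfrac14\big)\ge\frac1{4a}.
$$

*Proof.* By the symmetry of (3), $a\,p(A)$ is the probability of an accepted move ending in $A$, which is at most $\widehat p(A)$. The second bound follows by testing the Dirichlet form on $\mathbf 1_A$. For the third, the chain started from $p(\cdot\mid A)$ has not moved after $i$ iterations with probability at least $1-ia$. Its distance from $p$ is then at least $\frac12-ia$. ∎

**Theorem 2 (Necessary resolution and score accuracy).** *Let $T\ge1$ and $M\ge4$, and take any grid with $N$ steps.*

*(a) For $p=\mathcal N(0,2I_d)$ and the exact score, $\operatorname{Gap}(P)\ge\frac13$, while $\operatorname{Gap}(\widehat P)=0$ and*

$$
t_{\rm mix}(M,\tfrac14)\ge c\exp\Big(c\,\frac{d+\log M}{N}\Big).
$$

*(b) For $p=\mathcal N(0,I_d)$ and every $E>0$, there is a score with $\mathcal E\le E$ for which*

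$$
t_{\rm mix}(M,\tfrac14)\ge c\exp\big(c\sqrt{E\log M}\big).
$$

The proof is in Appendix A. By part (a), no choice of $N$ gives $\operatorname{Gap}(\widehat P)\ge c\operatorname{Gap}(P)$, even for Gaussian targets. A mixing time polynomial in $d+\log M$ requires $N\ge c(d+\log M)/\log(d+\log M)$, with $c$ depending on the degree of the polynomial. By part (b), a constant score error, which is enough for a constant stationary acceptance rate, can trap a cold start for $e^{c\sqrt d}$ iterations.

## 4 Matching upper bounds

### 4.1 Targets and grids

**Assumption A.** The density $p$ is positive and continuously differentiable. For some $L\ge\max\{1,1/T\}$ and $R\ge1$,

$$
\log p(x)+\tfrac L2\|x\|^2\ \text{ is convex},\qquad \mathbb E_p\,e^{\|X\|/R}\le2 .
$$

The first condition holds when $\nabla\log p$ is $L$-Lipschitz, and it is preserved under mixtures. A Poincaré inequality implies an exponential moment. The assumption therefore covers the targets in (1) whose components have Lipschitz scores. The parameters $L$ and $R$ will enter only through logarithms. Define

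$$
K(x)=-\log\big[p(x)(2\pi/L)^{d/2}\big],\qquad D_0=d\log(9dLR^2).
$$

Given $D\ge d$, let $J$ be the least positive integer with $2^{-J}\eta_N\le1/(LD^2)$. Put $\tau_j=2^j/\eta_N$, and call $[\tau_j,\tau_{j+1}]$ *stage* $j$, for $0\le j<J$. The *geometric grid* divides each stage into $n$ equal steps and uses the division points as the values $1/\eta_1,\dots,1/\eta_N$. With

$$
\ell=1+T+\log(LD),
$$

we have $J\le3\ell$ and $N=Jn+1$. We call the scheme *$D$-resolved* if it uses this grid and

$$
n\ge C_\star D\ell^3,\qquad \mathcal E\le\frac1{D\ell^2},
$$

where $C_\star$ is a sufficiently large universal constant. The smallest such grid has $N=O(D\ell^4)$ steps.

### 4.2 Mixing time

**Theorem 3 (Mixing time of MAD-Path).** *Let Assumption A hold, let $M\ge1$ and $0<\varepsilon\le\frac12$, and suppose that the scheme is $D$-resolved.*

*(a) If $\operatorname{Gap}(P)\ge\gamma>0$ and $D\ge4D_0+16\log\frac{2M}{\gamma\varepsilon}$, then*

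$$
t_{\rm mix}(M,\varepsilon)\le\frac C\gamma\log\frac M\varepsilon .
$$

*(b) If $D\ge4D_0+16\log\frac{2M}{\varepsilon}$ and $T\ge2\log(21RD)$, then $t_{\rm mix}(M,\varepsilon)\le C\log\frac1\varepsilon$.*

The proof is in Appendix B.1. Part (a) turns any lower bound on the ideal gap, including (1), into a mixing time for the implemented chain. Part (b) needs no mixture structure or functional inequality. By Theorem 2, the dependence of $N$ on $d$ and $\log M$ is optimal up to logarithms. So is the tolerance for score error when $\log M\ge d$.

For any point $x$, the law $\mathcal N(x+\nabla\log p(x)/L,\ I/L)$ is $e^{K(x)}$-warm; see (7) below. On the unequal-variance Gaussian mixture studied by Chen, Liu and Yang, $K(x)=O(d)$ whenever $\|x\|=O(\sqrt d)$. From such a start, part (b) reaches any fixed accuracy with $\widetilde O(d)$ evaluations of the exact score in total.

### 4.3 The path weight given its endpoints

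Call a pair $(x,z)$ *regular* if $K(x)\le D$ and $\|z-x\|^2\le\eta_ND$. The following description of $W$ is the core of the argument.

**Proposition 4 (Conditional structure of the log weight).** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let Assumption A hold, and use the geometric grid with $n\ge C_\epsilon D\ell^3$ and $\mathcal E\le1/(D\ell^2)$. Condition the forward path on a regular pair $(x_0,x_N)=(x,z)$. Then there are a $\sigma$-field $\mathcal S$, an $\mathcal S$-measurable $V\ge0$, and a random variable $G$ such that*

1. *given $\mathcal S$, $G$ is a centered Gaussian quadratic form with variance $V$;*
2. *$|W-G|\le C_\epsilon+\sqrt V/32$ with probability at least $1-\epsilon$.*

The proof is in Appendix B.3. Nothing here forces $V$ to be small. What matters is that the error in item 2 is a small multiple of $\sqrt V$, with no term of order $V$.

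A centered Gaussian quadratic form of variance $V$ has fourth moment at most $15V^2$. By Hölder's inequality, its positive and negative parts each have mean at least $\sqrt V/8$. The Paley–Zygmund inequality then gives

$$
\mathbb P\big(\pm G\ge\sqrt V/16\ \big|\ \mathcal S\big)\ge2^{-8} \tag{4}
$$

for either sign. Taking $\epsilon=2^{-9}$ and $C_\star=C_\epsilon$, we obtain

$$
\mathbb P(W\le C\mid x_0=x,\ x_N=z)\ge2^{-9}\qquad\text{for every regular pair }(x,z). \tag{5}
$$

### 4.4 Uniform ergodicity with a defensive proposal

The term $\log M$ comes from states of very low density. A defensive mixture (Hesterberg, 1995) takes care of them.

Let $g(x)\propto e^{-\|x\|/(2R)}$ be a probability density. Let $\mathbb P$ and $\mathbb Q^0$ be the laws of the forward path started from $p$ and from $g$, respectively. Let $\mathbb Q^1$ be the law of the backward pass started from $\mathcal N(0,\eta_NI)$. Put $\mathbb Q^*=\frac12(\mathbb Q^0+\mathbb Q^1)$ and $w^*=d\mathbb P/d\mathbb Q^*$, which is computable up to the normalizing constant of $p$.

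The kernel $P^*$ draws a forward path $\omega$ from the current state and an independent path $\omega'\sim\mathbb Q^*$. It moves to the time-zero point of $\omega'$ with probability $1\wedge w^*(\omega')/w^*(\omega)$. As in (3), it is reversible with respect to $p$ for any score.

**Theorem 5 (Uniform ergodicity).** *Let Assumption A hold, take $D=4D_0$ and $T=2\log(21RD)$, and suppose that the scheme is $D$-resolved. This allows $N=O(d\log^5(9dLR^2))$. Then*

$$
P^*(x,\cdot)\ge c\,p(\cdot)\qquad\text{for every }x\in\mathbb R^d .
$$

*In particular, $\operatorname{Gap}(P^*)\ge c$, and after $i$ iterations from any point the total variation distance from $p$ is at most $(1-c)^i$.*

The proof is in Appendix B.2. For mixtures whose components satisfy Assumption A, this recovers the uniformity over weights in (1) for a discretized chain. The bound also does not depend on the number of components.

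## 5 Rejection from a cold start

### 5.1 A quadratic barrier

A simpler route to Theorem 3 would be to make every likely proposal acceptable with probability near one, so that $\widehat P$ is a small perturbation of $P$. On the geometric grid, this loses a factor of $d$ up to logarithms.

**Theorem 6 (Rare rejection requires $d^2$ steps).** *Let $d\ge C$, $T\ge1$, $L=1$ and $D\ge Cd$. Use the geometric grid with*

$$
CD\ell^3\le n\le c\,d^2 .
$$

*There is a mixture of unit-covariance Gaussians with means of norm $50\sqrt d$, and an $e^{Cd}$-warm initial law, for which MAD-Path with the exact score rejects its first proposal with probability at least $c$.*

The proof is in Appendix C. The means form a random spherical code, and the chain starts near the center of the sphere. Along the forward path, the posterior often splits its mass between two distant modes. This makes $V$ at least of order $d^2/n$ with constant probability. By (4), the resulting fluctuation causes rejection with constant probability, but it also permits acceptance with constant probability.

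### 5.2 Related work

The closest result is due to Oberdörster (2026). He proves local geometric mixing for the ideal kernel, transfers it to the adjusted chain when acceptance is controlled on a stable domain, and observes that the adjusted chain can be trapped in rare states. Here the required control is derived from Assumption A at a nearly optimal number of steps.

The passage from (5) to Theorem 3(a) is a weak Poincaré argument of the kind developed by Andrieu et al. (2022), to whom Chen, Liu and Yang also point. For unadjusted samplers, Benton et al. (2024) obtain a nearly linear dimension dependence on geometric grids using stochastic localization (Eldan, 2013). Their Kullback–Leibler bound averages over the target, whereas Proposition 4 holds at individual points of exponentially small density.

Our proof uses the same localization calculus, together with the replica differentiation formula from spin glass theory (Talagrand, 2011) and Euler–Maclaurin summation. That discretization errors become independent of the driving Brownian motion in the limit is classical (Rootzén, 1980; Jacod and Protter, 1998). Lemma 8 below is a quantitative form of this idea, valid while the error itself is still large.

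## 6 Discussion

For the DDPM discretization, the guarantees for the ideal diffusion-path kernel carry over to MAD-Path as mixing-time bounds, but not as spectral gaps. Under Assumption A and with an accurate score, the number of steps needed grows like $d+\log M$, up to logarithms.

Three limitations remain. First, the upper bounds use a grid that is refined near time zero, and we do not claim them for the uniform Euler–Maruyama grid. Second, score error is measured in the uniform norm, which is stronger than the integrated error used by Chen, Liu and Yang. Our sufficient and necessary tolerances match only when $\log M$ is at least of order $d$. Third, we have not optimized the logarithmic factors or the constants, so the results describe scaling and are not a numerical tuning rule.

## Appendix A. Proofs for Section 3

**Proof of Theorem 2.** (a) The bound on $\operatorname{Gap}(P)$ is (1) with one component, $C_{\mathrm P}=2$ and $\eta\ge1$. Under $\mathbb P_z$,

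$$
x_k\mid x_{k+1}\sim\mathcal N\Big(\frac{2+\eta_k}{2+\eta_{k+1}}x_{k+1},\ \Delta_k\frac{2+\eta_k}{2+\eta_{k+1}}I\Big).
$$

The backward step in (2) has the same mean, and its variance is smaller by the factor

$$
e^{-\lambda_k}=\frac{1-(2+\eta_k)^{-1}}{1-(2+\eta_{k+1})^{-1}}\in\big[\tfrac12,\ 1-\kappa_k\big],\qquad \kappa_k=\frac1{2+\eta_k}-\frac1{2+\eta_{k+1}} .
$$

Since $\sum_k\kappa_k\ge\frac16$, we have $\sum_k\kappa_k^2\ge1/(36N)$.

*Dependence on $d$.* The backward innovations are independent under both path laws. Bounding a minimum by a geometric mean, the stationary acceptance probability is at most

$$
\Big(\int\sqrt{d\mathbb P_z\,d\mathbb Q_z}\Big)^2=\prod_k\cosh(\lambda_k/2)^{-d}\le e^{-cd/N},
$$

because $\kappa_k\le\lambda_k\le\log2$. Lemma 1, applied to a half-space of mass $\frac12$, gives $t_{\rm mix}(M,\frac14)\ge e^{cd/N}/8$.

*Dependence on $M$.* In the exact reversal, step $k$ contributes $4\kappa_k$ to the variance of each coordinate of $x_0$. Hence $\widehat p=\mathcal N(0,vI)$ with

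$$
v=2-\sum_k4\kappa_k(1-e^{-\lambda_k})\in\Big[1,\ 2-\frac1{9N}\Big].
$$

Let $A$ be the set where the first coordinate exceeds $u$, with $u$ chosen so that $p(A)=1/M$. Then $u\ge c\sqrt{\log M}$. Comparing the one-dimensional densities gives

$$
\widehat p(A)/p(A)\le\sqrt2\,e^{-u^2/(72N)} .
$$

Lemma 1 gives $t_{\rm mix}(M,\frac14)\ge ce^{c\log M/N}$, and letting $M\to\infty$ gives $\operatorname{Gap}(\widehat P)=0$. The larger of the two mixing-time bounds implies the claim.

(b) Use the exact scores of $\mathcal N(\mu,I)$, where $\|\mu\|^2=E$. Then $\delta_k=\mu/(1+\eta_{k+1})$, so $\mathcal E\le E$. The backward variances in (2) are exact for this target, and

$$
\widehat p=\mathcal N\Big(\frac{\eta_N}{1+\eta_N}\mu,\ I\Big).
$$

On $A=\{x:x\cdot\mu\le-u\|\mu\|\}$ we have $\widehat p/p\le e^{-u\sqrt E/2}$. Choose $u$ so that $p(A)=1/M$ and apply Lemma 1. ∎

## Appendix B. Proofs for Section 4

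### B.1 Proof of Theorem 3

Let $(x,z,y)$ be the start, top and end of a stationary ideal transition. Given these points, the two paths are independent forward bridges. By (3) and (5),

$$
\text{(accepted moves of }\widehat P)\ \ge\ c\,\mathbf 1\{(x,z)\text{ and }(y,z)\text{ are regular}\}\cdot\text{(moves of }P) \tag{6}
$$

as measures in $(x,z,y)$. By Lemma 7 below, each pair is irregular with probability at most $\vartheta=2e^{-D/8}$.

(a) Let $f$ take values in $[0,M]$. By (6),

$$
\langle f,(I-\widehat P)f\rangle_p\ge c\big(\gamma\operatorname{Var}_p f-\vartheta M^2\big).
$$

Since $\widehat P$ is positive semidefinite, $\operatorname{Var}_p(\widehat Pf)\le\operatorname{Var}_pf-\langle f,(I-\widehat P)f\rangle_p$. Let $f_i$ be the density with respect to $p$ after $i$ iterations from an $M$-warm law. By reversibility $f_{i+1}=\widehat Pf_i$, so $0\le f_i\le M$, and induction gives

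$$
\operatorname{Var}_pf_i\le Me^{-c\gamma i}+\vartheta M^2/\gamma\le Me^{-c\gamma i}+\varepsilon^2/2 .
$$

The total variation distance is at most $\frac12(\operatorname{Var}_pf_i)^{1/2}$, which proves (a).

(b) Let $S=\{K\le D\}$. By Lemma 7, $S$ lies in the ball of radius $2RD$. Write $\varphi_x$ for the density of $\mathcal N(x,\eta_NI)$. For $x,y\in S$, let $Z_{xy}$ be the set of $z$ for which both pairs are regular.

Since $\eta_N\ge400R^2D^2$, the densities $\varphi_x$ and $\varphi_y$ are within total variation distance $\frac1{10}$. Also $\mathbb P(\chi^2_d>D)\le\frac18$. By Cauchy–Schwarz,

$$
\int_{Z_{xy}}\frac{\varphi_x\varphi_y}{p^{\eta_N}}\ \ge\ \Big(\int_{Z_{xy}}\varphi_x\wedge\varphi_y\Big)^2\ \ge\ \frac14 .
$$

Thus (6) gives $\widehat P(x,\cdot)\ge c\,p(\cdot\cap S)$ for almost every $x\in S$.

Couple the chain with a stationary copy so that they meet with probability at least $c$ whenever both are in $S$. At each iteration, the probability that one of them is outside $S$ is at most $(M+1)\vartheta\le\varepsilon/2$. The probability $a_i$ that they have not met therefore satisfies $a_{i+1}\le a_i-c(a_i-\varepsilon/2)$. Hence $a_i\le(1-c)^i+\varepsilon/2$. ∎

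**Lemma 7 (Consequences of Assumption A).** *Define $K^\eta$ as $K$, with $p^\eta$ in place of $p$.*

1. *$\|\nabla K\|^2\le2LK$ and $\|\nabla K^\eta\|^2\le2LK^\eta$.*
2. *$\|x\|\le R(K(x)+\log2)$ and $p(x)/g(x)\le e^{(D_0-K(x))/2}$.*
3. *If $D\ge4D_0$, the stationary pair $(x_0,x_N)$ is irregular with probability at most $2e^{-D/8}$.*

*Proof.* With $v=\nabla\log p(x)$, convexity gives

$$
p(x+a)\ge p(x)\exp\big(v\cdot a-\tfrac L2\|a\|^2\big). \tag{7}
$$

Integrating over $a$ yields $1\ge e^{-K(x)+\|v\|^2/(2L)}$. Mixtures of log-convex functions are log-convex, so the same argument applies to $p^\eta$. This proves item 1.

For $a\sim\mathcal N(0,I/L)$, (7) and Jensen's inequality give

$$
2\ge e^{-K(x)}\,\mathbb E\,e^{\|x+a\|/R+v\cdot a}\ge e^{-K(x)+\|x\|/R}.
$$

This is the first bound in item 2. It implies $p(x)\le\sqrt2\,(L/2\pi)^{d/2}e^{-K(x)/2}e^{-\|x\|/(2R)}$. The normalizing constant of $g$ is at most $(4R\sqrt d)^d$, which gives the second bound.

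For item 3, we have $p(K>D)\le e^{(D_0-D)/2}$ and $\mathbb P(\chi^2_d>D)\le2^{d/2}e^{-D/4}$. Each is at most $e^{-D/8}$. ∎

### B.2 Proof of Theorem 5

We have

$$
w^*\le2\min\Big\{\frac{p(x_0)}{g(x_0)},\ w\,\frac{p^{\eta_N}(x_N)}{\varphi_0(x_N)}\Big\}.
$$

If $K(x_0)>D$, the first entry is at most one by Lemma 7. Otherwise $\|x_0\|\le2RD$, and the law of $x_N$ is within total variation distance $\frac1{20}$ of $\varphi_0$. Under $\varphi_0$, the ratio $p^{\eta_N}/\varphi_0$ exceeds $4$ with probability at most $\frac14$. So with probability at least $1-\frac1{20}-\frac14-\frac18>\frac12$, the pair $(x_0,x_N)$ is regular and this ratio is at most $4$.

Together with (5), this shows that $\mathbb P(w^*\le C\mid x_0=x)\ge c$ for every $x$. Write $y_0$ for the time-zero point of $\omega'$. Then

$$
P^*(x,A)\ge\mathbb E\Big[\int\mathbf 1\{y_0\in A\}\min\Big\{\frac1{w^*(\omega)},\frac1{w^*(\omega')}\Big\}\mathbb P(d\omega')\ \Big|\ x_0=x\Big]\ge\frac{c^2}{C}\,p(A).\qquad∎
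$$

### B.3 Proof of Proposition 4

Constants in this proof may depend on $\epsilon$. "With high probability" means outside an event of probability $\epsilon/20$. The log weight $W$ is the sum, over all steps, of the log ratio between the true backward transition density and the one in (2).

**The step adjacent to $x_0$.** Put $\eta=\eta_1\le1/(LD^2)$ and $\xi=(x_1-x)/\sqrt\eta$. This step contributes

$$
K^\eta(x_1)-K(x)-\frac{\|\xi\|^2}2+\frac{1+\eta}2\big\|\xi+\sqrt\eta\,(\delta_0-\nabla K^\eta)(x_1)\big\|^2-\frac d2\log(1+\eta).
$$

Regularity gives $\mathbb E\|\xi\|^2\le2D$, so $\|\xi\|^2\le CD$ with high probability. By Lemma 7, $\sqrt K$ is $\sqrt{L/2}$-Lipschitz. Hence, for every $u$,

$$
-\sqrt{2/D}\,\|u\|\le K(x+\sqrt\eta\,u)-K(x)\le\sqrt{2/D}\,\|u\|+\frac{\|u\|^2}{2D^2}.
$$

Average $p(x+\sqrt\eta\,u)$ over $u\sim\mathcal N(\xi,I)$ to obtain $|K^\eta(x_1)-K(x)|\le C$. Lemma 7 then gives $\eta\|\nabla K^\eta(x_1)\|^2\le C/D$. Also $\eta\|\delta_0\|_\infty^2\le1/D$. The contribution of this step is therefore $O(1)$.

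**Localization coordinates.** Interpolate the forward path by a Brownian motion $(x^\eta)_{\eta\ge0}$, and set $B_\tau=\tau(x^{1/\tau}-x)$. By time inversion, conditionally on $(x,z)$, the process $(B_\tau)_{\tau\ge\tau_0}$ is a standard Brownian motion started from a point with $\|B_{\tau_0}\|^2\le\tau_0D$. Define the posterior

$$
\pi_\tau(da)=\exp\big(a\cdot B_\tau-\tfrac\tau2\|a\|^2-\Phi_\tau\big)\,p(x+a)\,da, \tag{8}
$$

where $\Phi_\tau$ normalizes it, and let $m_\tau$ be its mean. Itô's formula gives $d\Phi_\tau=m_\tau\cdot dB_\tau-\frac12\|m_\tau\|^2d\tau$.

Consider a step from $\tau$ to $\tau+h$, with increment $\Delta B$. The true backward law of $\Delta B$ is $\int\mathcal N(ha,hI)\,\pi_\tau(da)$, which has density $e^{\Phi_{\tau+h}-\Phi_\tau}$ with respect to $\mathcal N(0,hI)$. By Tweedie's formula, the law prescribed by (2) is

$$
\mathcal N\big(h(m_\tau+e_\tau),\ hrI\big),\qquad r=\frac{1+\tau+h}{1+\tau}\in\Big[1,1+\frac1n\Big].
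$$

Here $e_\tau$ is the score error of this step divided by $\tau$, so $\sum h\|e_\tau\|^2\le2\mathcal E$. Write $\lfloor\tau\rfloor$ for the last grid point at or before $\tau$. These steps contribute $W_1+W_2+W_3$, where

$$
\begin{aligned}
W_1&=\int(m_\tau-m_{\lfloor\tau\rfloor})\cdot dB_\tau+\frac12\int\big(\|m_{\lfloor\tau\rfloor}\|^2-\|m_\tau\|^2\big)d\tau,\\
W_2&=\sum\Big(-e_\tau\cdot\Delta B+h\,e_\tau\cdot m_\tau+\frac h2\|e_\tau\|^2\Big),\\
W_3&=\sum\Big(\frac d2\log r-\frac{1-1/r}{2h}\|\Delta B-h(m_\tau+e_\tau)\|^2\Big).
\end{aligned} \tag{9}
$$

**Truncating the posterior.** By (7) and $\tau_J\le2LD^2$,

$$
-\Phi_\tau\le K(x)+\tfrac d2\log(1+\tau/L)\le CD\ell .
$$

Choose $\rho^2=CD\ell$ with $C$ large enough that $-\Phi_\tau\le\rho^2/8$ and that the event

$$
\mathcal G=\big\{\|B_\tau\|\le\rho\sqrt\tau/4\ \text{ for all }\tau\in[\tau_0,\tau_J]\big\}
$$

has high probability. The latter follows from the Gaussian maximal inequality and a union bound over the stages.

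On stage $j$, let $\widetilde\pi_\tau$ be $\pi_\tau$ conditioned on $\|a\|\le\rho/\sqrt{\tau_j}$, and let $\widetilde m_\tau$ be its mean. Until the bound in $\mathcal G$ first fails, every $a$ outside this ball satisfies $a\cdot B_\tau-\frac\tau2\|a\|^2\le-\frac{\tau_j}4\|a\|^2$. Therefore

$$
\|\pi_\tau-\widetilde\pi_\tau\|_{\rm TV}\le e^{-\rho^2/8},\qquad \|m_\tau-\widetilde m_\tau\|\le2\rho\,\tau_j^{-1/2}e^{-\rho^2/8}. \tag{10}
$$

In particular, $\sum h\|m_\tau\|^2\le9J\rho^2\le CD\ell^2$ on $\mathcal G$. In the next paragraph, all martingales are stopped when the bound in $\mathcal G$ first fails.

**The bounded terms.** The martingale in $W_2$ has variance at most $2\mathcal E$. The other terms of $W_2$ are bounded by $C(\mathcal ED\ell^2)^{1/2}+\mathcal E\le C$. In $W_3$, expand the square and center $\|\Delta B\|^2/h$ at $d$. The centered terms have variance at most $C(dJ/n+D\ell^2/n^2)$, and the others sum in absolute value to at most $C(dJ+D\ell^2)/n$. Finally, let $\widetilde W$ be $W_1$ with $\widetilde m$ in place of $m$. By (10), the drift and quadratic variation of $W_1-\widetilde W$ are at most $CJ\rho^2e^{-\rho^2/8}\le C$.

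Chebyshev's inequality now gives $|W-\widetilde W|\le C$ with probability at least $1-\epsilon/2$. Since $J$ and $\log(J\rho^2)$ are $O(\ell)$, Lemma 8 applies with $\epsilon/2$ once $n\ge C_\epsilon D\ell^3$. This completes the proof. ∎

**Lemma 8 (Discretization error for bounded posteriors).** *Let $\rho\ge2$ and $q=\lceil\log(J\rho^2)\rceil$. On each stage $j$, let $\widetilde\pi_\tau$ have the form (8) for a fixed prior supported in $\|a\|\le\rho/\sqrt{\tau_j}$. Let $\Sigma_\tau$ be its covariance, and define $\widetilde W$ from its mean as in the first line of (9).*

*For each $\epsilon\in(0,1)$ there is $A\ge2$ such that the following holds whenever $n\ge A^2\rho^2(J+q^2)$. Put $b=\lceil Aq\rceil$, and split every stage into groups $I$ of $b_I\in[b,2b]$ consecutive steps. Let $\mathcal S$ be generated by $B$ at the endpoints of the groups. Let $\Sigma_I$ be the value of $\tau_j\Sigma_\tau$ at the start of $I$, and set*

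$$
V=\sum_IV_I,\qquad V_I=\frac{b_I-1}{2n^2}\|\Sigma_I\|_F^2 . \tag{11}
$$

*Then there is a variable $G$ which, given $\mathcal S$, is a centered Gaussian quadratic form of variance $V$, and*

$$
\mathbb P\big(|\widetilde W-G|>3+\sqrt V/32\big)\le\epsilon .
$$

*Proof.* Here $C$ is universal and $A$ is chosen last. By Brownian scaling, we may carry out the estimates on each stage with $\tau\in[1,2]$, $h=1/n$ and $\|a\|\le\rho$. We drop the tildes on $\pi$ and $m$.

**Derivatives of the squared mean.** For a bounded function $f$ of $r$ points $a^1,\dots,a^r$, let $\langle f\rangle$ be its expectation under $\pi_\tau^{\otimes r}$. Itô's formula gives

$$
d\langle f\rangle=\Big\langle f\sum_{i\le r}(a^i-m)\Big\rangle\cdot dB+\langle\Gamma f\rangle\,d\tau,
$$

where

$$
\Gamma f=f\,\Big(\sum_{i<i'\le r}a^i\cdot a^{i'}-r\sum_{i\le r}a^i\cdot a^{r+1}+\frac{r(r+1)}2\,a^{r+1}\cdot a^{r+2}\Big).
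$$

The coefficients in parentheses have absolute sum $2r^2$, and only inner products of distinct points occur.

Put $f_0=\frac12a^1\cdot a^2$, $f_{k+1}=\Gamma f_k$ and $F_k=\langle f_k\rangle$. Then $F_0=\frac12\|m\|^2$, and we can write

$$
dF_k=u_k\cdot dB+F_{k+1}\,d\tau .
$$

The function $f_k$ depends on $2k+2$ points. It is a linear combination of products of $k+1$ inner products, with coefficients of absolute sum at most $8^k(k!)^2$. Each such product has standard deviation at most $(k+1)\rho^{2k}\operatorname{sd}(a^1\cdot a^2)$, as one sees by comparing it with the product of the means. Moreover,

$$
\|\Sigma\|_{\rm op}\operatorname{Var}(a^1\cdot a^2)=\|\Sigma\|_{\rm op}\big(\|\Sigma\|_F^2+2m^\top\Sigma m\big)\le3\rho^2\|\Sigma\|_F^2 .
$$

By Cauchy–Schwarz, $\|u_k\|^2\le(2k+2)\|\Sigma\|_{\rm op}\operatorname{Var}(f_k)$. Hence, for $0\le k\le q$,

$$
|F_k|\le\rho^2(Cq^2\rho^2)^k,\qquad \|u_k\|\le C\rho\,(Cq^2\rho^2)^k\|\Sigma\|_F . \tag{12}
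$$

**Removing the drift.** Let $\psi_1(\tau)=\tau-\lfloor\tau\rfloor-h/2$, and let $\psi_{k+1}$ be the $h$-periodic antiderivative of $\psi_k$ with mean zero. Then $|\psi_k|\le h^k$. Integration by parts gives

$$
\begin{aligned}
\int_1^2\big(F_0(\lfloor\tau\rfloor)-F_0(\tau)\big)d\tau&=\frac h2\big(F_0(1)-F_0(2)\big)+\int_1^2\psi_1\,dF_0,\\
\int_1^2\psi_k\,dF_{k-1}&=\int_1^2\psi_ku_{k-1}\cdot dB+\big[\psi_{k+1}F_k\big]_1^2-\int_1^2\psi_{k+1}\,dF_k .
\end{aligned}
$$

Use the second identity for $k=1,\dots,q-1$, and expand the last differential. For large $A$ we have $Cq^2\rho^2h\le1/e$. By (12), the boundary terms then total at most $Ch\rho^2$ per stage. The remaining drift $\int\psi_qF_q\,d\tau$ is at most $\rho^2e^{-q}\le1/J$ in absolute value. Summing over the stages,

$$
\Big|\widetilde W-\int\big(m_\tau-m_{\lfloor\tau\rfloor}+U_\tau\big)\cdot dB_\tau\Big|\le2, \tag{13}
$$

where $U=\sum_{k<q}(-1)^k\psi_{k+1}u_k$ satisfies $\|U_\tau\|\le Ch\rho\|\Sigma_\tau\|_F$.

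**Freezing the covariance.** Let $\mathcal T$ be the third central moment tensor of $\pi_\tau$. Itô's formula gives

$$
dm=\Sigma\,(dB-m\,d\tau),\qquad d\Sigma=\mathcal T(dB-m\,d\tau)-\Sigma^2d\tau .
$$

We have $\|\Sigma^2\|_F\le\rho^2\|\Sigma\|_F$ and

$$
\|\mathcal T\|_F^2=\big\langle((a^1-m)\cdot(a^2-m))^3\big\rangle\le4\rho^2\|\Sigma\|_F^2 .
$$

Let $\mathbb E_I$ denote expectation given the path up to the start of $I$. Since $bh\rho^2\le1$, the Itô isometry and Grönwall's inequality give, for $\tau\in I$,

$$
\mathbb E_I\|\Sigma_\tau-\Sigma_I\|_F^2\le Cbh\rho^2\|\Sigma_I\|_F^2 .
$$

The equation for $m$ and the bound on $U$ then give

$$
\mathbb E_I\big\|m_\tau-m_{\lfloor\tau\rfloor}+U_\tau-\Sigma_I(B_\tau-B_{\lfloor\tau\rfloor})\big\|^2\le Cbh^2\rho^2\|\Sigma_I\|_F^2 .
$$

Write the increments of $B$ in $I$ as $\sqrt h\,\xi_1,\dots,\sqrt h\,\xi_{b_I}$. The part of the integral in (13) over $I$ therefore equals

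$$
\frac h2\sum_{i=1}^{b_I}\big(\xi_i^\top\Sigma_I\xi_i-\operatorname{tr}\Sigma_I\big) \tag{14}
$$

plus a martingale difference with conditional variance at most $Cbh\rho^2V_I$.

**Extracting independent noise.** Apply an orthogonal transformation in the index $i$ whose first row is constant. This leaves (14) unchanged and produces independent standard Gaussian vectors $\xi_1',\dots,\xi'_{b_I}$. The first is determined by the endpoints of $I$. The others, over all groups, are jointly independent of $\mathcal S$.

Each $\Sigma_I$ is $\mathcal S$-measurable, because (8) depends on the path only through its current value. Thus

$$
G=\frac h2\sum_I\sum_{i=2}^{b_I}\big(\xi_i'^\top\Sigma_I\xi_i'-\operatorname{tr}\Sigma_I\big)
$$

is, given $\mathcal S$, a centered Gaussian quadratic form with variance $V$. The omitted term $i=1$ has conditional variance $V_I/(b_I-1)$. The integral in (13) is consequently $G+\sum_IZ_I$, where the $Z_I$ are martingale differences with

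$$
\mathbb E_IZ_I^2\le\theta V_I,\qquad \theta=C\big(1/b+bh\rho^2\big)\le\frac C{Aq}.
$$

**Comparing the remainder with $\sqrt V$.** We have $V\le J\rho^4/n\le4^q$. For $0\le k\le q$, keep in $\sum_IZ_I$ only those groups for which the running total of the $V_I$, including the current group, is at most $4^k$. This rule is predictable, so the resulting sum has variance at most $\theta4^k$. It equals the full sum on $\{V\le4^k\}$.

Chebyshev's inequality at level $2^k/64$ and a union bound over $k$ give

$$
\mathbb P\Big(\Big|\sum_IZ_I\Big|>\frac{\max\{1,\sqrt V\}}{32}\Big)\le64^2\,\theta\,(q+1)\le\frac CA .
$$

Choose $A$ so that this is at most $\epsilon$, and combine with (13). ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 6.** Let $H=\lceil e^d\rceil$. Draw $\mu_1,\dots,\mu_H$ independently and uniformly from the sphere of radius $50\sqrt d$, and put

$$
p=\frac1H\sum_{i=1}^H\mathcal N(\mu_i,I).
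$$

Assumption A holds with $L=1$ and $R=C\sqrt d$. Start from $\mathcal N(0,I)$ conditioned on $\|x\|^2\le2d$. On this ball $K(x)\le Cd$, so the initial law is $e^{Cd}$-warm. The pair $(x_0,x_N)$ is regular with probability tending to one.

Exactly one stage has its largest noise variance in $[1,2)$. Fix a level $\eta\in[\frac12,2]$ in this stage. The forward state $y=x^\eta$ is independent of the means, and $d/2\le\|y\|^2\le5d$ with probability tending to one. Condition on such a $y$.

**The posterior has two distant peaks.** The posterior of the clean state is a mixture of Gaussians with means $(\eta\mu_i+y)/(1+\eta)$ and covariances at most $I$. Its weights are proportional to $e^{\lambda dU_i}$, where

$$
U_i=\frac{\mu_i\cdot y}{\|\mu_i\|\,\|y\|},\qquad \lambda=\frac{50\|y\|}{(1+\eta)\sqrt d}\in[10,100].
$$

The $U_i$ are independent with density $f(u)\propto(1-u^2)^{(d-3)/2}$. Choose $u_*$ with $\mathbb P(U_i>u_*)=1/H$. Then $u_*\to\sqrt{1-e^{-2}}$. For large $d$, the function $-(\log f)'(u)=(d-3)u/(1-u^2)$ is at most $8d$ for $u\le u_*+1/d$, and at least $6d$ for $u\ge u_*$. Hence $f(u_*)\asymp d/H$, and

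$$
H\,\mathbb P(u_*<U_i\le u_*+1/d)\ge c,\qquad H\,\mathbb E\big[e^{\lambda d(U_i-u_*)};\,U_i\le u_*\big]\le C .
$$

It follows that, with probability at least $c$, exactly two of the $U_i$ exceed $u_*$, both are at most $u_*+1/d$, and the remaining weights sum to at most $Ce^{\lambda du_*}$. Those two components then each have posterior weight at least $c$.

With conditional probability $\frac12$, the parts of their means $\mu_i$ orthogonal to $y$ have nonpositive inner product. In that case the two posterior components are at least $c\sqrt d$ apart. Call the level $\eta$ *split* when all of this happens. We have shown that each level in the stage is split with probability at least a universal $c_0>0$.

**The conditional variance is large.** Apply Proposition 4 with $\epsilon=2^{-12}c_0$. With probability at least $c_0/2$, a fraction at least $c_0/2$ of the groups in this stage begin at a split level. Fix means for which this probability, now over the forward path alone, is still at least $c_0/2$.

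On $\mathcal G$, the truncation changes the posterior by $o(1)$ in total variation, by (10). At a split level, the truncated posterior therefore has variance at least $cd$ along the line joining the two peaks, so $\|\Sigma_I\|_F\ge cd$. By (11), for large $d$ the pair $(x_0,x_N)$ is regular and $V\ge cd^2/n$ with probability at least $c_0/4$.

**Conclusion.** This last event is determined by $(x_0,x_N)$ and $\mathcal S$. Using (4) with the positive sign, and item 2 of Proposition 4,

$$
\mathbb P\big(W\ge cd/\sqrt n-C\big)\ge2^{-10}c_0-\epsilon\ge2^{-11}c_0 .
$$

If $n/d^2$ is below a small enough constant, then $W\ge\log2$ on this event. Since $\int w\,d\mathbb Q_z=1$, the acceptance probability given the forward path is at most $e^{-W}$. The rejection probability is therefore at least $2^{-12}c_0$. ∎

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics* 50.

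Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

Chen, H., Liu, S. and Yang, J. (2026). Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631.

Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. and Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.

Hill, M. (2026). Exact global MCMC with denoising diffusion. arXiv:2609.00279.

Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Jacod, J. and Protter, P. (1998). Asymptotic error distributions for the Euler method for stochastic differential equations. *Annals of Probability* 26.

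Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics* 24.

Neal, R. M. (1996). Sampling from multimodal distributions using tempered transitions. *Statistics and Computing* 6.

Oberdörster, S. (2026). Local geometric mixing via Dobrushin contraction with applications to Diffusion Path Monte Carlo and the Proximal Sampler. arXiv:2609.28338.

Rootzén, H. (1980). Limit distributions for the error in approximations of stochastic integrals. *Annals of Probability* 8.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.
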